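# Learning Threshold Functions with Small Weights from One Hamming Ball

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Abboud, Agha, Bshouty, Radwan and Saleh that the class $C_t$ of threshold functions with weights in $\{0,1,\dots,t\}$ is properly learnable from membership queries in time $n^{O(t^5)}$. The proof rests on one fact: a function in $C_t$ is determined by its values within distance $4t$ of any assignment where its value changes. The resulting algorithm runs in time $n^{O(t)}$ and asks all of its queries in one round.

## 1 Introduction

In exact learning from *membership queries* [A88], a learner faces an unknown *target* $f:\{0,1\}^n\to\{0,1\}$ from a known class. It may ask for the value of $f$ at assignments of its choice, and it must output a formula equivalent to $f$. The class considered here is $C_t$, which consists of the *threshold functions*

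$$[a\cdot x\ge b]=\begin{cases}1 & a_1x_1+\dots+a_nx_n\ge b\\ 0&\text{otherwise,}\end{cases}$$

with weights $a_i\in\{0,1,\dots,t\}$ and an integer threshold $b$.

Abboud et al. [AABRS99] proved that $C_t$ is learnable, with a hypothesis from $C_t$, in time $n^{O(t^5)}$. They also showed that $\Omega(n^t)$ queries are needed for fixed $t$. The closest work to ours, and the simplest earlier proof we know, is by Abasi, Abdi and Bshouty [AAB14]. They use $n^{O(t)}$ queries in two rounds, or $n^{O(t^3)}$ queries in one round. Their proof finds the relevant variables, detects the nonsymmetric pairs of variables by a case analysis on minterms, and sorts the weights. It then eliminates the wrong candidates using an automaton that tests equivalence. The one-round version needs, in addition, a two-dimensional zero-sum lemma.

In this paper we learn $C_t$ in time $n^{O(t)}$ with one round of queries, again with a hypothesis from $C_t$. We keep the plan of [AAB14]: query Hamming balls, sort the variables, and try the sorted weight vectors. But a single statement, Lemma 2, now justifies both the sorting and the final choice. Relevant variables, minterms, automata and equivalence tests are no longer needed.

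A version of Lemma 2 with radius $O(t^3)$ is Lemma 11 of [AAB14]. The device of reordering a sum and applying the pigeonhole principle to its partial sums is used there, and in proximity bounds for integer programs [EW18]. Moving along the segment between two weight vectors is standard in threshold logic (see, for example, [A26, Lemma 3.2]). The step we believe to be new is to combine them. We replace two threshold functions by one real affine function that vanishes at a chosen point of disagreement and stays away from zero at every point of agreement.

## 2 Preliminaries

This section fixes the notation and proves the lemma on which the algorithm rests.

### 2.1 Notation and Learnability

Throughout, $n\ge2$ and $t\ge1$. A *representation* of $f\in C_t$ is a pair $(a,b)$ with $a\in\{0,\dots,t\}^n$, $b\in\{0,\dots,nt+1\}$ and $f\equiv[a\cdot x\ge b]$. Every $f\in C_t$ has one, because $0\le a\cdot x\le nt$. A learning algorithm is *proper* if it outputs a representation of the target. It is *non-adaptive* if it chooses all its queries before it sees any answer.

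We write $B(c,r)$ for the set of assignments at Hamming distance at most $r$ from $c$. We call $c$ a *boundary assignment* of $f$ if $f(c')\ne f(c)$ for some $c'\in B(c,1)$. For a vector $x$, we write $x^{ij}$ for $x$ with entries $i$ and $j$ exchanged.

### 2.2 Thresholds that Agree on a Ball

We start with the one-dimensional case of Steinitz's rearrangement lemma [S13].

**Lemma 1** *If the real numbers $\delta_1,\dots,\delta_m$ and their sum all lie in $[-t,t]$, then the numbers can be ordered so that every partial sum lies in $[-t,t]$.*

**Proof:** Let $s$ be the current partial sum, initially $0$. As long as some unused $\delta$ has $s\delta\le0$, take it next. Then $|s+\delta|\le\max(|s|,|\delta|)\le t$. When there is no such $\delta$, the unused numbers all have the same sign, so the remaining partial sums lie between $s$ and the total. $\square$

We can now prove the main lemma.

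**Lemma 2** *Let $f,g\in C_t$ and let $c$ be a boundary assignment of $f$. If $f$ and $g$ agree on $B(c,4t)$, then $f\equiv g$.*

**Proof:** Suppose not. Let $z$ be an assignment closest to $c$ with $f(z)\ne g(z)$, and let $m>4t$ be its distance from $c$. Take representations $(a,b)$ of $f$ and $(a',b')$ of $g$, and put

$$F(x)=a\cdot x-b+\tfrac12,\qquad G(x)=a'\cdot x-b'+\tfrac12 .$$

By integrality, $F\ge\frac12$ where $f=1$ and $F\le-\frac12$ where $f=0$, and likewise for $G$ and $g$. So $F(z)$ and $G(z)$ have opposite signs, and some convex combination $H=\lambda F+(1-\lambda)G$ has $H(z)=0$. As a convex combination, $H$ changes by at most $t$ when one bit is flipped, and

$$H(x)\ge\tfrac12\ \text{ if } f(x)=g(x)=1,\qquad H(x)\le-\tfrac12\ \text{ if } f(x)=g(x)=0. \tag{1}$$

By (1), $H$ changes sign between $c$ and one of its neighbors. Hence $|H(c)|\le t$.

Consider the $m$ bit flips that turn $z$ into $c$. Since $H$ is affine, each flip adds to $H$ an amount in $[-t,t]$ that does not depend on the other bits. These amounts sum to $H(c)$. Order the flips by Lemma 1, so that the partial sums $s_0=0,s_1,\dots,s_m$ lie in $[-t,t]$. Two of these $m+1$ numbers, say $s_p$ and $s_q$ with $p<q$, differ by at most $2t/m<\frac12$.

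Apply only the flips $p+1,\dots,q$ to $z$, and call the result $y$. It is closer to $c$ than $z$ is, so $f(y)=g(y)$. But $|H(y)|=|s_q-s_p|<\frac12$, which contradicts (1). $\square$

## 3 Lower Bound

We recall an example from [AABRS99, Theorem 8] to show how little room is left. The algorithm does not depend on this section.

Let $n\ge 2t$ and $f=[x_1+\dots+x_n\ge t]$. For an assignment $z$ with exactly $t$ ones, let

$$g_z=\Big[\sum_i (t-z_i)x_i\ge t^2-t+1\Big]\in C_t .$$

The sum is at most $t^2-t$ exactly when $x$ has fewer than $t$ ones or $x=z$. So $g_z$ differs from $f$ only at $z$, and a deterministic learner with target $f$ must query all $\binom nt$ such assignments. Also, $f$ has a boundary assignment at distance $2t$ from $z$, so the radius in Lemma 2 cannot be lowered to $2t-1$.

## 4 The Algorithm

The rest of the paper proves the following.

**Theorem 3** *There is a deterministic, non-adaptive, proper learning algorithm for $C_t$ that asks at most $(n+1)^{4t+3}$ membership queries and runs in time $n^{O(t)}$.*

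### 4.1 The Three Steps

**Step 1 (query).** Ask for the value of the target $f$ on

$$Q=\bigcup_{k=0}^n B(1^k0^{n-k},\,4t+2).$$

If $f(0^n)=f(1^n)$, then $f$ is constant by monotonicity, so output $[0\ge0]$ or $[0\ge1]$ accordingly. Otherwise, find $k$ with $f(1^{k-1}0^{n-k+1})\ne f(1^k0^{n-k})$. Then $c=1^k0^{n-k}$ is a boundary assignment. Put $B=B(c,4t)$.

**Step 2 (sort).** Form a directed graph on $\{1,\dots,n\}$ with an arc $i\to j$ whenever

$$\big(f(x)-f(x^{ij})\big)(x_j-x_i)>0\quad\text{for some }x\in B .$$

Both values of $f$ are known, since $x,x^{ij}\in Q$. Renumber the variables by a topological sort, so that every arc $i\to j$ has $i<j$.

**Step 3 (search).** Go through the integer pairs $(a,b)$ with $0\le a_1\le\dots\le a_n\le t$ and $0\le b\le nt+1$. Output, in the original numbering, the first pair for which $[a\cdot x\ge b]$ agrees with $f$ on $B$.

### 4.2 Correctness

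By Lemma 2, any pair that Step 3 outputs is a representation of $f$. It remains to show that Steps 2 and 3 succeed.

**Lemma 4** *The graph in Step 2 is acyclic, and after the renumbering $f$ has a representation with $a_1\le\dots\le a_n$.*

**Proof:** Let $(a,b)$ be any representation of $f$. If $f(x)-f(x^{ij})$ is nonzero, it has the sign of

$$a\cdot x-a\cdot x^{ij}=(a_j-a_i)(x_j-x_i).$$

So an arc $i\to j$ forces $a_i<a_j$, and the graph is acyclic.

After the renumbering, choose a representation that maximizes $\sum_k ka_k$. Suppose that $i<j$ and $a_i>a_j$. The weights exclude the arc $i\to j$, and the numbering excludes the arc $j\to i$. Therefore, for all $x\in B$,

$$f(x)=f(x^{ij})=[a^{ij}\cdot x\ge b].$$

By Lemma 2, $(a^{ij},b)$ also represents $f$. But passing from $a$ to $a^{ij}$ increases $\sum_k ka_k$ by $(j-i)(a_i-a_j)>0$, a contradiction. $\square$

### 4.3 Complexity

A ball of radius $r$ has at most $(n+1)^r$ elements, so $|Q|\le(n+1)^{4t+3}$. Step 2 makes at most $n^2|B|$ comparisons. A sorted weight vector is determined by how many times each of $1,\dots,t$ occurs in it. Hence Step 3 tests at most $(n+1)^t(nt+2)$ pairs, each on $|B|\le(n+1)^{4t}$ assignments. The total time is $n^{O(t)}$, which proves Theorem 3. $\square$
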